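# Infinite-Horizon Performance Estimation for Accelerated Decentralized Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a test, independent of the horizon and of the number of agents, that decides whether an accelerated decentralized method keeps its rate on $L$-smooth convex functions. It applies to linear methods with one gradient evaluation per iteration, a Nesterov-type average, and stable, asymptotically time-invariant disagreement dynamics. The averaging matrix is fixed and symmetric, with a given spectral range, and the dimension and number of agents are unrestricted. Each such method has a threshold $L^\star$, characterized by linear inequalities. If $L<L^\star$, its worst-case error after $K$ iterations is $\Theta(1/K^2)$. If $L>L^\star$, it diverges exponentially on some strongly convex instance. The case $L=L^\star$ is not decided.

For Acc-DNGD, we compute the threshold for every spectral range containing zero. On $[-\lambda,\lambda]$, the critical constant step-size is $(1-\lambda)^3/(2(2-\lambda)L)$. We also prove the rate $O(1/K^{2-\beta})$ conjectured by Qu and Li for step-sizes $\eta/(k+k_0)^\beta$, for all $\beta\in(0,2)$, $\eta\in(0,1/L)$ and $k_0\ge1$.

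## I. Introduction

This paper determines when the worst-case error of an accelerated decentralized method decreases as $1/K^2$ over an unbounded horizon. A network of $N$ agents seeks to solve
$$\min_{x\in\mathbb R^d}\ f(x)=\frac1N\sum_{i=1}^N f_i(x),$$
where $f_i$ is convex, $L$-smooth and known only to agent $i$. Communication consists of multiplications by an averaging matrix $W$.

A representative method is the accelerated distributed Nesterov gradient descent (Acc-DNGD) of Qu and Li [2]. With $\nabla^k=(\nabla f_i(y_i^k))_i$, it reads
$$\begin{aligned}
x^{k+1}&=Wy^k-\eta_ks^k, & y^{k+1}&=(1-\alpha_{k+1})x^{k+1}+\alpha_{k+1}v^{k+1},\\
v^{k+1}&=Wv^k-\tfrac{\eta_k}{\alpha_k}s^k,\qquad & s^{k+1}&=Ws^k+\nabla^{k+1}-\nabla^k,
\end{aligned}\tag{1}$$
where $\alpha_{k+1}\in(0,1)$ solves $\alpha_{k+1}^2=\frac{\eta_{k+1}}{\eta_k}(1-\alpha_{k+1})\alpha_k^2$. For $\eta_k=\eta/(k+k_0)^\beta$, Qu and Li proved the rate $O(1/K^{2-\beta})$ when $\beta\in(0.6,2)$, under restrictions on $\eta$ and $k_0$. They conjectured (i) that these restrictions are unnecessary, and (ii) that the rate extends to $\beta\in[0,0.6]$.

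Colla and Hendrickx [1] extended the performance estimation problem (PEP) [4], [5] to decentralized methods and used it to examine these conjectures. Some of their curves approach the conjectured rate, while others decrease at first and then explode. They point out that a finite-horizon PEP cannot rule out a later explosion, and they leave open how to choose $\eta$. The same difficulty arises for every accelerated method analyzed by PEP.

### A. Contributions

Our main result, Theorem 1, resolves this difficulty for the methods of Definition 1 with a fixed symmetric matrix. Except at one critical value of $L$, only two behaviors occur: a worst case of order $1/K^2$, uniform in $N$, $d$ and $W$, or exponential divergence. Each behavior has a finite witness, defined by linear inequalities that involve neither $K$ nor $N$.

We then analyze Acc-DNGD.

- Theorem 2 gives its critical constant step-size for every spectral range containing zero.
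- Theorem 3 proves both conjectures for $\beta\in(0,2)$, even with time-varying, non-symmetric matrices within distance $\lambda<1$ of exact averaging. For $\beta=0$, it gives an explicit iteration complexity of order $(1-\lambda)^{-3/2}\sqrt{L/\epsilon}$.
- Proposition 5 shows that, for positive semidefinite matrices, a variant with two step-sizes keeps the rate $O(1/K^2)$ with a gradient step independent of the network.

### B. Related work

Li and Lin [3] proved the rate $O(1/K^2)$ for accelerated gradient tracking, which for a fixed matrix is (1) with $\alpha_0=1$. They need a step-size of order $(1-\lambda)^4/L$ and obtain the complexity $(1-\lambda)^{-2}\sqrt{L/\epsilon}$. They also treat networks that are connected only over time windows, which we do not.

Agent symmetries remove the dependence of decentralized PEPs on $N$ [6], but the dependence on $K$ remains. Integral quadratic constraints [7], [8] give horizon-free sufficient conditions for geometric rates. Dissipativity and potential functions [9], [10] give sufficient conditions for sublinear ones.

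Our certificates are O'Shea–Zames–Falb multipliers [11]. The closest converse result is due to Kharitenko and Scherer [13]: for stable time-invariant systems, these multipliers characterize robust stability when the dimension is unrestricted. Dual conditions on roots of unity appear there and in [14], and cycles are used to disprove acceleration in [15]. Spiral trajectories and spectral interpolation have recently given exact rates for constant-coefficient methods on strongly convex functions [16], [17].

We use these ideas, together with the homotopy argument of [12]. The new difficulty is that accelerated methods for convex functions are time-varying, and their limiting transfer function has a double pole on the unit circle. The rate $1/K^2$ comes from a damping term that vanishes in this limit, so it cannot be deduced from a stability theorem for the limiting system.

## II. Performance estimation on an unbounded horizon

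*Notations.* We equip $(\mathbb R^d)^N$ with $\langle x,y\rangle=\frac1N\sum_ix_i^Ty_i$ and the associated norm $|\cdot|$. We identify $\mathbb R^d$ with the consensus vectors and write $x=\bar x+x_\perp$, where $\bar x$ is the agent average.

Fix $\Lambda=[\lambda^-,\lambda^+]\subset(-1,1)$. As in [1], $\mathcal W_\Lambda$ is the set of symmetric matrices with $W\mathbf 1=\mathbf 1$ whose eigenvalues on $\mathbf 1^\perp$ lie in $\Lambda$. The class of $\mu$-strongly convex, $L$-smooth functions is $\mathcal F_{\mu,L}$. We assume that $f$ has a minimizer $x^*$, and set $\nabla^*=(\nabla f_i(x^*))_i$.

**Proposition 1** (Interpolation [5, Theorem 4]). *Let $0\le\mu<L$. A finite family $(y^i,g^i,\phi_i)$ consists of points, gradients and values of a function in $\mathcal F_{\mu,L}$ if and only if, for all $i,j$,*
$$Q^\mu_{ij}:=\phi_i-\phi_j-\langle g^j,y^i-y^j\rangle-\frac{|g^i-g^j|^2}{2L}-\frac{\mu\,|y^i-y^j-(g^i-g^j)/L|^2}{2(1-\mu/L)}\ge0 .$$

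The Arzelà–Ascoli theorem extends this statement to countable families.

**Definition 1** (Accelerated decentralized method). All agents start at one point $x^0\in\mathbb R^d$ and evaluate $\nabla^k=(\nabla f_i(y_i^k))_i$ at iteration $k$. With $y^0=v^0=x^0$ and $\nabla^{-1}=0$, the query points satisfy
$$\begin{aligned}
v^{k+1}&=v^k-a_k\bar\nabla^k,\\
\bar y^k&=(1-\alpha_k)\bar y^{k-1}+\alpha_kv^k-\sum_{0\le j<k}b_{kj}\bar\nabla^j,\\
y_\perp^k&=-\sum_{0\le j<k}h_{kj}(W)\big(\nabla_\perp^j-\nabla_\perp^{j-1}\big).
\end{aligned}\tag{2}$$
The coefficients are real, the $h_{kj}$ are continuous on $\Lambda$, and the following hold.

- **(A1)** For some $r\ge2$ and $\theta>0$, we have $\alpha_k\in[0,1]$, $\alpha_k=r/k+O(k^{-2}\log k)$ and $a_k=\theta k/r+O(\log k)$.
- **(A2)** For some $q\in(0,1)$, $|b_{kj}|+|h_{kj}(\lambda)|\le Cq^{k-j}$. For each $i\ge1$, $b_{k,k-i}\to b_i$ and $h_{k,k-i}\to h_i$ uniformly on $\Lambda$ as $k\to\infty$.
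- **(A3)** $\sum_ib_i>\theta/2$.

Equations (2) describe only the input–output behavior of the method. An implementation may use any number of local variables and consensus steps. The last equation says that constant differences between local gradients are eventually compensated, as in gradient tracking. Nesterov's method with step $\eta$ has $r=2$ and $\sum_ib_i=\theta=\eta$.

We denote by $\mathcal P_K(L)$ the supremum of $f(\bar y^K)-f(x^*)$ over all $N$, $d$, $W\in\mathcal W_\Lambda$ and $f_i\in\mathcal F_{0,L}$ with $|x^0-x^*|\le1$ and $|\nabla^*|\le1$.

## III. An exact test for acceleration

Let $b(z)=\sum_ib_iz^{-i}$ and $h(z,\lambda)=\sum_ih_i(\lambda)z^{-i}$. For $l\in\mathbb Z$, let $D_l(z)=(1-z^{-l})/(1-z^{-1})$. This is a Laurent polynomial with $D_l(1)=l$.

On the compact set $\mathbb X=\{|z|=1\}\times(\Lambda\cup\{1\})$, define the continuous functions
$$\begin{aligned}
\Psi_l(z,1)&=\operatorname{Re}\big(D_l(z)b(z)\big)-\tfrac\theta2|D_l(z)|^2+\tfrac1{2L}|1-z^l|^2,\\
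\Psi_l(z,\lambda)&=-\operatorname{Re}\big(z^{-1}D_l(z)h(z,\lambda)\big)+\tfrac1{2L}|D_l(z)|^2\qquad(\lambda\in\Lambda).
\end{aligned}\tag{3}$$
They are nonincreasing in $L$ and satisfy $|\Psi_l|\le Cl^2$.

**Definition 2** (Certificates and cycles). A *certificate* at $L$ is a finitely supported family $m_l\ge0$ such that $\sum_lm_l\Psi_l>0$ on $\mathbb X$.

A *cycle* at $L$ is a nonzero, finitely supported, nonnegative measure $\nu$ on $\mathbb X$ such that $\int\Psi_l\,d\nu\le0$ for all $l$, and whose atoms satisfy $z^n=1$, $z\neq1$ for some $n\ge2$. By periodicity, only $l=1,\dots,n-1$ need to be checked.

**Theorem 1** (Acceleration or exponential divergence). *Consider a method of Definition 1. Then*
$$L^\star:=\sup\{L:\text{a certificate exists}\}=\inf\{L:\text{a cycle exists}\}\in(0,\infty].$$

*(i) If $L<L^\star$, there is a constant $C$ such that, for all $K\ge1$, $N$, $d$, $W\in\mathcal W_\Lambda$ and $f_i\in\mathcal F_{0,L}$,*
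$$f(\bar y^K)-f(x^*)+|y_\perp^K|^2\le C\,\frac{|x^0-x^*|^2+|\nabla^*|^2}{K^2}.\tag{4}$$
*Moreover, $\mathcal P_K(L)=\Theta(1/K^2)$.*

*(ii) If $L>L^\star$, there are finite $N$ and $d$, a matrix $W\in\mathcal W_\Lambda$, and strongly convex $L$-smooth functions $f_i$ with a common minimizer, such that $|x^0-x^*|=1$ and*
$$f(\bar y^K)-f(x^*)\ge c\rho^{2K}$$
*for some $c>0$, some $\rho>1$ and all large $K$.*

Certificates supported in $[-n,n]$ therefore give lower bounds that increase to $L^\star$, and cycles give upper bounds whose infimum is $L^\star$. We prove the theorem through three propositions.

### A. From a certificate to the rate

**Proposition 2.** *If a certificate exists at $L$, then (4) holds.*

A certificate may compare an iterate with future ones, so it does not directly provide a nonnegative potential. We instead sum interpolation inequalities over all times, with weights that grow as $k^2$ until time $K$ and then decay slowly.

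*Notations.* Let the certificate be supported in $[-n,n]$. Its positivity at $(1,1)$ and (A3) give $\sum_llm_l>0$. We normalize it so that $\sum_llm_l=1$, and choose $\varepsilon>0$ with $\sum_lm_l\Psi_l\ge2\varepsilon$.

Translate so that $x^*=0$, and set
$$\Phi(y)=\frac1N\sum_i\big(f_i(y_i)-f_i(0)-\nabla f_i(0)^Ty_i\big).$$
This function belongs to $\mathcal F_{0,L}$, has minimum $\Phi(0)=0$, and equals $f-f(x^*)$ on consensus vectors.

A *perturbed run*, with parameter $t\in[0,1]$ and input $(e^k)$, is a solution of (2) with
$$\nabla^k=g^k+\nabla^*,\qquad g^k=t\nabla\Phi(y^k+e^k),\qquad \phi_k=t\Phi(y^k+e^k).$$
The actual run has $t=1$ and $e=0$. In all cases $|g^k|^2\le2L\phi_k$. Define
$$A_k=\frac{\theta(k+1)^2}{r^2},\qquad u^k=\bar g^k+\nabla_\perp^k-\nabla_\perp^{k-1},\qquad \xi^k=\sum_{j<k}b_{kj}\bar g^j,$$
$$V_k=A_k\phi_k+|v^k|^2,\qquad E_k=\max_{j\le k}V_j+\sum_{j\le k}A_j|u^j|^2 .$$
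By (2), $|\bar y^k|\le\max_{j\le k}|v^j|+\sum_{j\le k}|\xi^j|$. Since $\sum_j1/A_j<\infty$, assumption (A2) and the Cauchy–Schwarz inequality give
$$|\bar y^k|^2+A_k|y_\perp^k|^2\le CE_k.\tag{5}$$

For $\sigma>0$ and $K\ge0$, the weights are
$$\chi_k=\chi_k^{(K)}=\frac1{1+\exp(\sigma(k-K))},\qquad\tau_k=\sigma\chi_k(1-\chi_k),\qquad w_k=A_k\chi_k.$$
We also use the sequence norm $\|g\|_\sigma^2=\sum_kA_k\exp(-\sigma k)|g^k|^2$.

By (2), $y=y_{\rm free}+\mathcal Tg$, where $y_{\rm free}$ is bounded and $\mathcal T$ is strictly causal with kernel $O(1+k-j)$. Hence $\mathcal T$ is bounded for $\|\cdot\|_\sigma$. The same holds for the linear parts of $g\mapsto u$ and $g\mapsto(v^k/\sqrt{A_k})$. Consequently, if $\|g\|_\sigma$ and $\|e\|_\sigma$ are finite, then $\sum_k\chi_kE_k<\infty$ and all series below converge absolutely.

Constants $C$ depend only on the method, $\Lambda$, $L$ and the certificate. Constants $C'$ may also depend on $\sigma$ and on an index $k_1$.

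**Lemma 1.** *Let $\sigma$ be small enough and $k_1$ large enough, and set $I=E_{k_1+2n+1}$. For every $K\ge0$ and every perturbed run with $\|g\|_\sigma,\|e\|_\sigma<\infty$,*
$$\sum_{k>k_1}\Big(\frac{\tau_k}4V_k+\varepsilon w_k|u^k|^2\Big)\le C'I+C\sum_{k>k_1}\frac{\chi_kE_k}{k^{3/2}}+C\sum_{k>k_1}w_k|g^k|\sum_{|l|\le n}|e^{k-l}|.\tag{6}$$

*Proof.* We write $o(1)$ for quantities that tend to zero as $\sigma\to0$ and $k_1\to\infty$, uniformly in $K$ and in the run. Set $U=\sum_{k>k_1}w_k|u^k|^2$.

Consider the sum
$$\begin{aligned}
\Sigma=\sum_{k>k_1}\Big\{&w_k\sum_lm_l\Big[\phi_{k-l}-\phi_k+\langle g^k,y^k-y^{k-l}\rangle-\frac{|g^k-g^{k-l}|^2}{2L}\Big]\\
&+a_k\chi_k\big[\langle g^k,y^k\rangle-\phi_k\big]\Big\}.
\end{aligned}$$
If $y$ is replaced by $y+e$, every bracket is nonnegative, by Proposition 1 and convexity. Thus $-\Sigma$ is at most the last term of (6). We now bound $\Sigma$ from above.

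*Step 1: function values.* Let $\psi_k=\langle g^k,y_\perp^k\rangle$. Then $|\psi_k|\le\phi_k/2+L|y_\perp^k|^2$ and
$$\langle g^k,y_\perp^k-y_\perp^{k-l}\rangle=\psi_k-\psi_{k-l}-\langle g^k-g^{k-l},y_\perp^{k-l}\rangle .$$
Up to boundary terms bounded by $C'I$, the terms of $\Sigma$ in $\phi$ and $\psi$ add up to $-\sum_{k>k_1}c_k(\phi_k-\psi_k)$, where
$$c_k=a_k\chi_k+\sum_lm_l(w_k-w_{k+l}).$$
For $|l|\le n$, we have $\chi_k-\chi_{k+l}=l\tau_k(1+O(\sigma))$ and $A_{k+l}-A_k=\frac2rla_k+O(\log k)$. Therefore
$$c_k=(1-\tfrac2r)a_k\chi_k+(1+o(1))A_k\tau_k+O(\chi_k\log k).$$
Since $r\ge2$, the sum of the first two terms lies between $A_k\tau_k/2$ and $o(1)w_k$. It follows that
$$-c_k(\phi_k-\psi_k)\le-\tfrac14\tau_kA_k\phi_k+C\chi_kk^{-3/2}E_k+o(1)w_k|y_\perp^k|^2.\tag{7}$$

*Step 2: momentum.* Let $z$ act on sequences as the forward shift. Call an operator a *filter* if its kernel vanishes for $j>k+n$ and satisfies the bound and the convergence in (A2). Its *symbol* is the generating function of the limiting kernel.

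Let $\pi^k=\alpha_k(v^k-\bar y^{k-1})$, so that $\bar y^k-\bar y^{k-1}=\pi^k-\xi^k$. From (A1) and (5),
$$\begin{aligned}
\pi^{k+1}-\pi^k&=-\alpha_ka_k\bar g^k+\alpha_k\xi^k+O\big(k^{-2}\log k\,\sqrt{E_{k+1}}\big),\\
A_k\pi^k+a_k\bar y^k&=a_kv^k-a_k\xi^k+O\big(\log k\,\sqrt{E_k}\big).
\end{aligned}$$
The Laurent polynomial $D=\sum_lm_lD_l$ satisfies $D(1)=1$. Hence $D=1+(z-1)R$ for a Laurent polynomial $R$, and
$$\sum_lm_l(\bar y^k-\bar y^{k-l})=\pi^k+\big(R(z-1)\pi\big)^k-(D\xi)^k.$$
Since $\alpha_ka_k\to\theta$, the terms of $\Sigma$ containing $\bar y$ equal
$$\sum_{k>k_1}\chi_k\Big\langle\bar g^k,\ a_kv^k-A_k(M\bar g)^k+O\big(\log k\,\sqrt{E_{k+n}}\big)\Big\rangle,$$
where $M$ is a filter with symbol $Db+\theta R$.

For the error term, use $|\bar g^k|\log k\,\sqrt E\le k^{7/4}|\bar g^k|^2+k^{-7/4}(\log k)^2E$. It contributes at most $o(1)U+C\sum_{k>k_1}\chi_kk^{-3/2}E_k$. For the first term, use
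$$a_k\langle\bar g^k,v^k\rangle=\tfrac12\big(|v^k|^2-|v^{k+1}|^2\big)+\tfrac12a_k^2|\bar g^k|^2 .$$
Summation by parts gives
$$\sum_{k>k_1}\frac{\chi_k}2\big(|v^k|^2-|v^{k+1}|^2\big)\le I-\frac14\sum_{k>k_1}\tau_k|v^k|^2.\tag{8}$$

*Step 3: the remaining quadratic form.* The terms not yet bounded are
$$\sum_{k>k_1}w_k\Big\{\frac{a_k^2}{2A_k}|\bar g^k|^2-\langle\bar g^k,(M\bar g)^k\rangle-\sum_lm_l\Big[\langle g^k-g^{k-l},y_\perp^{k-l}\rangle+\frac{|g^k-g^{k-l}|^2}{2L}\Big]\Big\}.\tag{9}$$
Each factor is the output of a filter with input $u$. In particular, $g_\perp^k-g_\perp^{k-l}=(D_lu_\perp)^k$, and $y_\perp$ has symbol $-h$.

Set $\hat u^k=\sqrt{w_k}\,u^k$ for $k>k_1$, and $\hat u^k=0$ otherwise. A filter with kernel $F_{kj}$ acts on $\hat u$ through $\sqrt{w_k/w_j}\,F_{kj}$. We have $|\log(w_{k+1}/w_k)|\le\sigma+2/k$. By dominated convergence, this weighted kernel differs from the limiting Toeplitz kernel by a matrix with absolute row and column sums $o(1)$, hence with operator norm $o(1)$.

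The inputs $u^j$ with $j\le k_1$ contribute at most $C'(I+\sqrt{IU})\le C'I+\varepsilon U/2$, after enlarging $C'$. Extending the Toeplitz form to all $k\in\mathbb Z$ costs at most $C'I$. The same estimates bound the sum of the last terms of (7) by $o(1)U+C'I$.

We now diagonalize $W$ and apply Parseval's identity. We have $a_k^2/A_k\to\theta$, and on the unit circle
$$\operatorname{Re}R=\tfrac12-\tfrac12\sum_lm_l|D_l|^2,\qquad \overline{D_l}\,z^{-l}=z^{-1}D_l .$$
Comparing with (3), the symbol of (9) is exactly $-\sum_lm_l\Psi_l(z,\lambda)\le-2\varepsilon$. Thus (9) is at most $-(3\varepsilon/2-o(1))U+C'I$. Together with (7), (8) and the error bound of Step 2, this proves (6). ∎

**Lemma 2.** *For $\sigma$ as in Lemma 1, the actual run satisfies $\|g\|_\sigma<\infty$.*

*Proof.* Take $K=0$, so that $\tau_k\ge\sigma\chi_k/2$. For a perturbed run with finite norms, let
$$Z=\sum_k\exp(-\sigma k)(V_k+A_k|u^k|^2).$$
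Then $\sum_k\chi_kE_k\le CZ/\sigma$, and (6) gives
$$\sigma Z\le C'I+Ck_1^{-3/2}\sigma^{-1}Z+C\|g\|_\sigma\|e\|_\sigma .$$
For large $k_1$, the second term is absorbed on the left. Lipschitz continuity over finitely many steps gives
$$I\le C'\big(|x^0|^2+|\nabla^*|^2+\|e\|_\sigma^2\big).\tag{10}$$
Since $\|g\|_\sigma^2\le2LZ$, we obtain $\|y+e\|_\sigma\le B(1+\|e\|_\sigma)$, with $B$ independent of $t$ and $e$.

Call $t$ *good* if every input of finite norm produces $g$ of finite norm. The value $t=0$ is good. Let $t$ be good, and let $p=y+e$ be the query points of a run with parameter $t'$ and $\|e\|_\sigma<\infty$. These are also the query points of the run with parameter $t$ and input $e+(t'-t)\mathcal T\nabla\Phi(p)$. Truncate that input at time $J$. By causality,
$$\|p\,1_{k\le J}\|_\sigma\le B\big(1+\|e\|_\sigma+|t'-t|\,L\,\|\mathcal T\|\,\|p\,1_{k\le J}\|_\sigma\big).$$
Letting $J\to\infty$ shows that $t'$ is good whenever $2BL\|\mathcal T\|\,|t'-t|\le1$. Finitely many such steps reach $t=1$. ∎

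*Proof of Proposition 2.* By Lemma 2, (6) applies to the actual run. We have $\tau_K=\sigma/4$ and $\chi_k\ge1/2$ for $k\le K$. The right side of (6) is nondecreasing in $K$. Hence, for all $K$,
$$E_K\le C'I+\frac C\sigma\sum_{k>k_1}k^{-3/2}\chi_k^{(K)}E_k .$$
Fix $J$, and let $X=\sup_k\chi_k^{(J)}E_k$, which is finite. Multiply the last inequality by $\chi_K^{(J)}$ and use $\chi_K^{(J)}\chi_k^{(K)}\le\chi_k^{(J)}$. For $k_1$ large enough, independently of $J$ and of the instance, we get $X\le C'I+X/2$. Thus $E_J\le2X\le4C'I$.

Finally, smoothness gives $\Phi(\bar y^J)\le2\phi_J+L|y_\perp^J|^2$. Equations (5) and (10) then give (4). ∎

### B. From the absence of a certificate to a cycle

**Proposition 3.** *If no certificate exists at $L_1$, then a cycle exists at every $L>L_1$.*

*Proof.* At $L_1$, the convex cone generated by the $\Psi_l$ does not meet the open cone of positive functions in $C(\mathbb X)$. By the Hahn–Banach theorem, some probability measure $\nu$ satisfies $\int\Psi_l\,d\nu\le0$ at $L_1$ for all $l$.

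From now on, $\Psi_l$ is evaluated at $L$, and $J_l=\int\Psi_l\,d\nu\le0$. It suffices to find a nonzero measure on nontrivial $n$-th roots of unity that satisfies these inequalities. Carathéodory's theorem then makes its support finite.

*Case 1: $J_n=0$ for some $n\ne0$.* The coefficient of $1/L$ in $\Psi_n$ must vanish $\nu$-almost everywhere. So $\nu=\nu'+\kappa\delta_{(1,1)}$, where $\nu'$ is carried by $\{z^n=1,\ z\neq1\}$. If $\kappa=0$, we are done.

Otherwise $\Psi_n(1,1)=0$, that is, $n=2b(1)/\theta>1$. Then $\Psi_l(1,1)=\theta l(n-l)/2>0$ for $0<l<n$. Hence $\int\Psi_l\,d\nu'<0$ for these $l$, and $\nu'$ is the required measure.

*Case 2: $J_l<0$ for all $l\neq0$.* Since $\Psi_l(1,1)=lb(1)-\theta l^2/2$, adding a small mass at $(1,1)$ gives $J_l\le-2cl^2$ for some $c>0$ and all $l$. Since $|\Psi_l|\le Cl^2$, we can then delete the mass on $0<|z-1|<\delta$, for a small $\delta$, and retain $J_l\le-cl^2$.

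The functions $\Psi_l$ are bounded on $|z-1|\ge\delta/2$, uniformly in $l$. Dividing by $l^2$ and letting $l\to\infty$ therefore yields
$$\tfrac1{2L}\nu(\{1\}\times\Lambda)-\tfrac\theta2\nu(\{(1,1)\})\le-c.$$

For large $n$, move the mass at $z=1$ to $\zeta=\exp(2\pi\mathrm i/n)$, and move all other mass to a nearest $n$-th root of unity. Keep the coordinate $\lambda$ unchanged. The resulting measure $\nu_n$ satisfies
$$\int\Psi_l\,d\nu_n\le-\tfrac c2|D_l(\zeta)|^2+C|D_l(\zeta)|+C,$$
with $C$ independent of $l$ and $n$. For $|l|\le n/2$, we have $|D_l(\zeta)|\ge2|l|/\pi$. So the integral is negative for $l_0\le|l|\le n/2$, where $l_0$ does not depend on $n$.

For $0<|l|<l_0$, the integral tends to $J_l<0$ as $n\to\infty$. Periodicity covers all other values of $l$. ∎

### C. From a cycle to divergence

**Proposition 4.** *If a cycle exists at $L_1$, then the conclusion of Theorem 1(ii) holds at every $L>L_1$.*

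*Proof.* Define
$$G(z,1)=\frac{\theta z}{(z-1)^2}+\frac{z\,b(z)}{z-1},\qquad G(z,\lambda)=(1-z^{-1})h(z,\lambda)\quad(\lambda\in\Lambda).$$
Suppose that $x^0=0$ and that (2) receives the gradients $\zeta^k$, with $|\zeta|>1$, along an eigenvector of $W$ with eigenvalue $\lambda$. By (A1), (A2) and dominated convergence, the response is
$$y^k=-\big(G(\zeta,\lambda)+o(1)\big)\zeta^k\qquad(k\to\infty).\tag{11}$$
Changing finitely many gradients does not affect (11).

For $|z|=1$ and $z\ne1$, the quantity $\operatorname{Re}[(1-z^{-l})(G(z,\lambda)+1/L)]$ equals $\Psi_l$ if $\lambda=1$, and $|1-z|^2\Psi_l$ otherwise. After rescaling its weights, the cycle thus provides finitely many atoms $(z_a,\lambda_a)$ with weights $\nu_a>0$ such that
$$\sum_a\nu_a\operatorname{Re}\big[(1-z_a^{-l})(G(z_a,\lambda_a)+1/L_1)\big]\le0\quad\text{for all }l.\tag{12}$$

*Step 1: an expanding trajectory.* Use one copy of $\mathbb C=\mathbb R^2$ per atom. For $\rho>1$, set
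$$g_a^k=\sqrt{\nu_a}(\rho z_a)^k,\qquad y_a^k=-G(\rho z_a,\lambda_a)g_a^k,\qquad\phi_k=\tfrac12\langle g^k,y^k\rangle.$$
Add an index $*$ with zero data, regarded as smaller than all other indices. Write $G_a=G(\rho z_a,\lambda_a)+1/L$ and $S=-\sum_a\nu_a\operatorname{Re}G_a$. Direct expansion gives $Q^0_{*j}=Q^0_{j*}=S\rho^{2j}/2$ and
$$Q_{ij}^0=\tfrac S2(\rho^i-\rho^j)^2-\rho^{i+j}\sum_a\nu_a\operatorname{Re}\big[(1-z_a^{i-j})G_a\big].$$

Averaging (12) over one period and using $L>L_1$ shows that $S>0$ at $\rho=1$. The last sum is periodic in $i-j$. It vanishes for every $\rho$ if all $z_a^{i-j}=1$, and otherwise it is strictly negative at $\rho=1$. We can therefore fix $\rho>1$ such that
$$Q_{ij}^0\ge c\rho^{2\max(i,j)}\qquad(i\ne j).\tag{13}$$
Add an atom $(z_0,1)$ with $G(\rho z_0,1)\ne0$ and with a weight small enough that (13) persists, with a smaller $c$.

*Step 2: the true coefficients and initialization.* Let $-\Delta_k$ be the response $\bar y^k$ to a constant unit gradient, with $x^0=0$. By (A1) and (A2),
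$$\Delta_k=(1-\alpha_k)\Delta_{k-1}+\theta k/2+O(\log k).$$
It follows that
$$\Delta_k=\frac{\theta k^2}{2(r+2)}+O(k\log k),\qquad\Delta_k-\Delta_{k-1}=\frac{\theta k}{r+2}+O(\log k).\tag{14}$$
Choose $k_2$ such that $\Delta_j>\Delta_i$ whenever $j\ge k_2$ and $0\le i<j$.

Replace $g^k$ and $\phi_k$ by zero for $k<k_2$, and replace $y$ by the exact response of (2) to these gradients. By (11) and (13), there are $k_3$ and $\mu\in(0,L)$ such that $Q_{ij}^\mu\ge0$ whenever $\max(i,j)\ge k_3$. Also, $Q_{ij}^\mu=0$ whenever $\max(i,j)<k_2$. Only finitely many pairs remain.

To handle them, append one real coordinate, common to all agents, on which the method runs on $\kappa x^2/2$ from a point $B>0$. Its iterates are $Bp_k(\kappa)$, where the polynomial $p_k$ satisfies $p_k(0)=1$ and $p_k'(0)=-\Delta_k$. Put $p_*=0$. This coordinate adds
$$\frac{(1-\kappa/L)(\kappa-\mu)}{2(1-\mu/L)}\,B^2\big(p_i(\kappa)-p_j(\kappa)\big)^2$$
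to $Q_{ij}^\mu$. For each remaining pair, $p_i$ and $p_j$ are different polynomials. Choose $\kappa\in(\mu,L)$ outside the roots of their differences, and then choose $B$ large.

All interpolation inequalities now hold. By Proposition 1, the entire trajectory is interpolated by one function $F\in\mathcal F_{\mu,L}$ minimized at zero.

*Step 3: the network.* Let $\lambda^{(1)},\dots,\lambda^{(p)}\in\Lambda$, with $p\ge1$, include all the $\lambda_a\neq1$. Index $N=2^p$ agents by $\omega\in\{\pm1\}^p$. The vectors $\mathbf 1$ and $(\omega_j)_\omega$ are mutually orthogonal. Let $W$ have eigenvalue $1$ on $\mathbf 1$, eigenvalue $\lambda^{(j)}$ on $(\omega_j)_\omega$, and eigenvalue $\lambda^{(1)}$ on the orthogonal complement of these vectors. Then $W\in\mathcal W_\Lambda$.

Let $O_\omega$ multiply the coordinates with eigenvalue $\lambda^{(j)}$ by $\omega_j$ and fix the other coordinates. Set $f_\omega(x)=F(O_\omega x)$. By induction, agent $\omega$ queries $O_\omega y^k$ and receives $O_\omega g^k$, because each coordinate of the stacked gradient lies in the intended eigenspace of $W$.

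The atom $(z_0,1)$ gives $|\bar y^K|\ge c\rho^K$ for large $K$, and strong convexity gives the claimed bound. Replacing $f_\omega$ by $B^{-2}f_\omega(B\,\cdot)$ normalizes the initial distance. ∎

*Proof of Theorem 1.* We have $\Psi_1(1,1)=b(1)-\theta/2>0$, and the coefficient of $1/L$ in $\Psi_1$ is positive elsewhere. By compactness, $\Psi_1>0$ for small $L$, so $L^\star>0$.

Integrating a certificate against a cycle shows that they cannot coexist at the same $L$. Monotonicity in $L$ and Proposition 3 then give the two expressions for $L^\star$. Propositions 2 and 4 give (4) and part (ii).

For the lower bound in (i), take $x^0=1$ and give every agent the scalar Huber function with curvature $L$ and slope $1/(2\Delta_K)$. For large $K$, the iterates $1-\Delta_k/(2\Delta_K)$, $k\le K$, stay in its affine region. The final error is $(1+o(1))/(4\Delta_K)$, which has order $K^{-2}$ by (14). ∎

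*Remark.* At $z=1$, a certificate satisfies
$$2Lh(1,\lambda)<\frac{\sum_ll^2m_l}{\sum_llm_l}<\frac{2b(1)}\theta .$$
Hence every method of Definition 1 obeys
$$L^\star\le\frac{b(1)}{\theta\,h(1,\lambda)}\qquad\text{for all }\lambda\in\Lambda\text{ with }h(1,\lambda)>0.\tag{15}$$
Here $h(1,\lambda)$ measures the disagreement caused by steadily drifting gradients, and it limits the admissible acceleration parameter $\theta$.

## IV. Demonstration on Acc-DNGD

We use (1) with $x^0=v^0=y^0$ common to all agents. The update of $y$ follows [2]; its two weights are printed in the opposite order in [1, Algorithm 2]. Throughout this section,
$$\Gamma(t)=\frac1{(1-t)^2}+\frac1{(1-t)^3}=\frac{2-t}{(1-t)^3}.$$

### A. The critical step-size

**Theorem 2** (Exact threshold of Acc-DNGD). *Let $\lambda^-\le0\le\lambda^+$, $\eta_k=\eta$ and $\alpha_0\in(0,1]$. Initialize either with $s_i^0=\nabla f_i(x^0)$ or with $s_i^0=\nabla f(x^0)$. Then Theorem 1 applies, with*
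$$\eta L^\star=\min\left\{\frac{(1+\lambda^-)^3}{2(2+\lambda^-)},\ \frac{(1-\lambda^+)^3}{2-\lambda^+}\right\}.\tag{16}$$

*Proof.* The recursion for $\alpha_k$ gives $1/\alpha_k=k/2+O(\log k)$. Since $\bar s^k=\bar\nabla^k$, the averages satisfy (2) with $a_k=\eta/\alpha_k$, $r=2$, $\theta=\eta$ and $b(z)=\eta/z$.

On an eigenspace with eigenvalue $\lambda\in\Lambda$, the variable $\tilde v^k=\alpha_kv_\perp^k$ satisfies
$$\tilde v^{k+1}=\tfrac{\alpha_{k+1}}{\alpha_k}(\lambda\tilde v^k-\eta s_\perp^k),\qquad y_\perp^{k+1}=(1-\alpha_{k+1})(\lambda y_\perp^k-\eta s_\perp^k)+\tilde v^{k+1}.$$
Both prefactors lie in $[0,1]$ and tend to $1$. Together with the recursion for $s_\perp$, this gives (A2) and
$$h(z,\lambda)=\eta zH(z,\lambda),\qquad H(z,\lambda)=\frac1{(z-\lambda)^2}+\frac z{(z-\lambda)^3}.$$
Let $B=\max\{2\Gamma(|\lambda^-|),\Gamma(\lambda^+)\}\ge4$. We must show that $\eta L^\star=1/B$.

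*Necessity.* At $(-1,\lambda^-)$, the function $\Psi_l$ vanishes for even $l$ and equals $1/(2L)-\eta\Gamma(|\lambda^-|)$ for odd $l$. This gives the first bound in (16). The second is (15) at $\lambda^+$.

*Sufficiency.* Assume $\eta LB<1$. Take $m_1=3/2$ and $m_{-1}=1/2$, and write $x=|1-z|^2\in[0,4]$. Then
$$\sum_lm_l\Psi_l(z,1)=\Big(\frac1L-\frac{3\eta}4\Big)x,\qquad\sum_lm_l\Psi_l(z,\lambda)=\frac1L-\eta\operatorname{Re}\Big[\frac{3-z}2H\Big].$$
We claim that $|\frac{3-z}2H|\le B$ for all $\lambda\in\Lambda$. For $\lambda\le0$, this follows from $|H|\le\Gamma(|\lambda|)$.

For $\lambda\ge0$, put $c=\lambda/(1-\lambda)^2$. Then $|z-\lambda|^2=(1-\lambda)^2(1+cx)$, so $|H|\le\Gamma(\lambda)/(1+cx)$ and
$$\Big|\frac{3-z}2H\Big|^2\le\Gamma(\lambda)^2\,\frac{1+3x/4}{1+2cx}\le\Gamma(\lambda)^2\max\Big\{1,\frac4{1+8c}\Big\}.$$
If $\lambda\ge1/4$, the maximum equals $1$. If $\lambda\le1/4$, it suffices to show that $4\Gamma(\lambda)^2/(1+8c)\le16$, or equivalently
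$$\frac{4(1-\lambda)^4(1+6\lambda+\lambda^2)}{(2-\lambda)^2}\ge1 .$$
The left side is log-concave on $[0,1/4]$, with endpoint values $1$ and $3321/3136$. This proves the claim.

Thus $\sum_lm_l\Psi_l$ is positive on $\mathbb X$, except at $(1,1)$ where it vanishes. Since $\Psi_1(1,1)=\eta/2$, a small increase of $m_1$ gives a certificate. ∎

*Worst averaging matrix.* For $\Lambda=[-\lambda,\lambda]$, the critical step-size is
$$\eta^\star=\frac{(1-\lambda)^3}{2(2-\lambda)L}.\tag{17}$$
The corresponding cycle is the single atom $(-1,-\lambda)$. Proposition 4 turns it into a two-agent network with $W=J-\lambda(I-J)$, where $J=\mathbf{11}^T/N$. This is the matrix recovered numerically in [1].

### B. Varying step-sizes and time-varying matrices

The certificate $m_1=1$ already reaches (17). It involves no future iterate, which allows a direct proof with explicit constants and more general networks.

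**Theorem 3** (Rates of Acc-DNGD). *Let $f_i\in\mathcal F_{0,L}$. At iteration $k$ of (1), use any matrix $W^k$ whose rows and columns sum to one and such that $\|W^k-J\|_2\le\lambda<1$. Let $\eta_k>0$ be nonincreasing, with $\eta_0<1/L$. Take $\alpha_0=\sqrt{\eta_0L}$ and $\bar s^0=\nabla f(x^0)$, and set $I_0=4|x^0-x^*|^2+|s_\perp^0|^2/L^2$.*

*(i) If $\lim_k\eta_k<\eta^\star$, then*
$$f(\bar x^K)-f(x^*)\le CI_0\Big(\sum_{k<K}\sqrt{\eta_k}\Big)^{-2},$$
*where $C$ depends only on $L$, $\lambda$ and the step-sizes. In particular, $\eta_k=\eta/(k+k_0)^\beta$ gives the rate $O(1/K^{2-\beta})$ for all $\beta\in(0,2)$, $\eta\in(0,1/L)$ and $k_0\ge1$.*

*(ii) If $\eta_k=\eta\le(1-\lambda)^3/(6L)$, then $f(\bar x^K)-f(x^*)\le I_0/(\eta K^2)$.*

*Proof.* Use $x^*=0$, $\Phi$, $g^k$ and $\phi_k$ as in Section III-A. In this proof, set $a_k=\eta_k/\alpha_k$, $A_k=\eta_k/\alpha_k^2$ and $A_{-1}=(1-\alpha_0)/L$. Then $A_k=A_{k-1}+a_k$ and $a_k^2=\eta_kA_k$. Consequently $\alpha_k$ is nonincreasing and
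$$\sqrt{A_k}-\sqrt{A_{k-1}}\ge\tfrac12\sqrt{\eta_k}.\tag{18}$$

We use the standard weights of centralized PEP proofs [4], [18]. Adding the inequalities $A_{k-1}Q^0_{k-1,k}\ge0$ and $a_k(\langle g^k,y^k\rangle-\phi_k)\ge0$ gives
$$A_K\phi_K+\sum_{k=1}^K\frac{A_{k-1}}{2L}|g^k-g^{k-1}|^2\le A_{-1}\phi_0+a_0\langle g^0,y^0\rangle+\sum_{k=1}^K\langle g^k,A_ky^k-A_{k-1}y^{k-1}\rangle .$$
We have $A_k\bar y^k-A_{k-1}\bar y^{k-1}=a_k\bar v^k-a_{k-1}^2\bar g^{k-1}$. After telescoping $|\bar v^k|^2$, the average parts of the scalar products add up to at most
$$\tfrac12|x^0|^2+\tfrac12a_K^2|\bar g^K|^2+\tfrac12\sum_{k=1}^Ka_{k-1}^2|\bar g^k-\bar g^{k-1}|^2 .$$
The last sum is absorbed on the left because $\eta_k\le1/L$. The centered parts add up to
$$A_K\langle g^K,y_\perp^K\rangle-\sum_{k=1}^KA_{k-1}\langle g^k-g^{k-1},y_\perp^{k-1}\rangle .$$
Smoothness gives $A_{-1}\phi_0\le|x^0|^2/2$ and
$$\Phi(\bar x^{K+1})\le\phi_K-\langle g^K,y_\perp^K\rangle+\tfrac L2|y_\perp^K|^2-\tfrac{\eta_K}2|\bar g^K|^2 .$$

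Let $Y_k=\sqrt{A_k}|y_\perp^k|$ and, for $k\ge1$, $U_k=\sqrt{A_{k-1}}|g_\perp^k-g_\perp^{k-1}|$. Combining these bounds with $U_kY_{k-1}\le U_k^2/(4L)+LY_{k-1}^2$ yields
$$A_K\Phi(\bar x^{K+1})\le|x^0|^2+L\sum_{k=0}^KY_k^2-\frac1{4L}\sum_{k=1}^KU_k^2.\tag{19}$$

Now set $S_k=\sqrt{A_k}|s_\perp^k|$, $Z_k=\sqrt{\eta_k}|v_\perp^k|$, $S_{-1}=0$ and $U_0=\sqrt{A_{-1}}|s_\perp^0|$. From (1),
$$\sqrt{1-\alpha_k}\,S_k\le\lambda S_{k-1}+U_k,\qquad Z_{k+1}\le\lambda Z_k+\eta_kS_k,\qquad Y_{k+1}\le\lambda Y_k+\eta_kS_k+Z_{k+1}.$$
From any time $j$ with $\sqrt{1-\alpha_j}>\lambda$ onward, the $\ell^2$ gain from $U$ to $Y$ is therefore at most
$$\gamma_j=\frac{\eta_j(2-\lambda)}{(1-\lambda)^2\big(\sqrt{1-\alpha_j}-\lambda\big)} .$$

(i) We have $\alpha_j^2=\eta_j/A_j\to0$, since either $\eta_j\to0$ or $A_j\to\infty$. Thus $\gamma_j<1/(2L)$ for some $j$. The first $j$ iterations are controlled by Lipschitz continuity, so
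$$\Big(\sum_{k=0}^KY_k^2\Big)^{1/2}\le C\sqrt{I_0}+\gamma_j\Big(\sum_{k=1}^KU_k^2\Big)^{1/2}.$$
The right side of (19) is then at most $CI_0$, and (18) concludes.

(ii) Here $\alpha_0\le(1-\lambda)/\sqrt6$, so $\sqrt{1-\alpha_0}\ge1-\frac35\alpha_0\ge1-\frac14(1-\lambda)$. Hence $\gamma_0\le8\eta/(3(1-\lambda)^3)\le1/(2L)$. Since $Y_0=Z_0=0$, the right side of (19) is at most $|x^0|^2+U_0^2/(4L)\le I_0/4$. Finally, (18) gives $A_{K-1}\ge\eta K^2/4$. ∎

Theorems 2 and 3 together show that allowing time-varying, non-symmetric matrices does not change the threshold (17).

*Comparison with the numerical results of [1].* With $L=1$, formula (17) gives $\eta^\star=1/4$ for $\lambda=0$ and $\eta^\star=1/160$ for $\lambda=0.75$. The constant step-sizes tested in [1] are $0.05$ and $0.5$. Only the pair $(\eta,\lambda)=(0.05,0)$ lies below the threshold, and it is the only one for which the rate $1/K^2$ was observed.

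The growth reported for $\eta=0.5$, $\beta=0.61$ and $\lambda=0.75$ was interpreted in [1] as contradicting conjecture (i). Theorem 3 shows that such growth is transient. The step-size in that experiment stays above $\eta^\star$ for about 1300 iterations.

### C. A variant with two step-sizes

Inequality (15) suggests increasing $b(1)/\theta$. We therefore take $\eta_k=\eta$ and replace $\eta/\alpha_k$ by $\theta/\alpha_k$ in the update of $v$, with $0<\theta\le\eta$.

**Proposition 5.** *Let $\Lambda=[0,\lambda^+]$ and $\gamma=1-\lambda^+$, and initialize as in Theorem 2. If $\eta L<1/14$ and $\theta\le\gamma^2\eta$, this variant satisfies (4). If $\theta L>\gamma^2$, it diverges exponentially on some instance.*

*Proof.* As in Theorem 2, $b(z)=\eta/z$ and $h=z\tilde H$, where
$$\tilde H=\frac{\eta}{(z-\lambda)^2}+\frac{\theta z}{(z-\lambda)^3}.$$
The second claim follows from (15).

For the first, take $\kappa=(\eta-\theta)/(\eta+\theta)$ and $m_l=(1-\kappa)\kappa^{l-1}$ for $l\ge1$. Then $\sum_lm_l(1-z^{-l})=(z-1)/(z-\kappa)$. With $x=|1-z|^2$,
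$$\begin{aligned}
|z-\kappa|^2\sum_lm_l\Psi_l(z,1)&=\frac{(\eta+\theta)(1-\kappa^2)}4+\frac{1+\kappa}2\Big(\frac1L-\frac{\eta+\theta}2\Big)x,\\
|z-\kappa|^2\sum_lm_l\Psi_l(z,\lambda)&=\frac{1+\kappa}{2L}-(1-\kappa)\operatorname{Re}\tilde H+\kappa\operatorname{Re}\big[(z-1)\tilde H\big].
\end{aligned}$$
The first expression is positive. In the second, $1-\kappa\le2\gamma^2$ and $|\tilde H|\le2\eta/\gamma^2$. Moreover, $|z-1|\le2|z-\lambda|$ and
$$\operatorname{Re}\big[(z-1)(\bar z-\lambda)^2\big]=\tfrac x2(3-2\lambda-\lambda^2-x)\ge-\tfrac{x^2}2 .$$
These bounds give $\operatorname{Re}[(z-1)\tilde H]\ge-8\eta-2\theta/\gamma^2\ge-10\eta$. The second expression is thus at least $(1+\kappa)/(2L)-(4+10\kappa)\eta>0$.

Since $|\Psi_l|\le Cl^2$, a finite truncation of $(m_l)$ is a certificate, and Proposition 2 applies. ∎

The admissible $\theta$ is thus of order $\gamma^2/L$, compared with $\gamma^3/L$ for Acc-DNGD. The classical certificate $m_1=1$ cannot establish this result, since $\Psi_1(1,\lambda^+)>0$ requires both $\eta L<\gamma^2/2$ and $\theta L<\gamma^3/2$.

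## V. Conclusion

For the methods of Definition 1, the long-term worst case over a spectral class is decided by linear inequalities independent of the horizon and of the network size. Below a threshold it has order $1/K^2$, and above it the method diverges exponentially on a single instance. For Acc-DNGD, the threshold has a closed form on every spectral range containing zero, and the conjectured rates hold for all $\beta\in(0,2)$.

The behavior at $L=L^\star$ remains open. The constant in (4) is not explicit in general, and we treated time-varying networks only for Acc-DNGD.
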